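\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof for Distributed Low Rank Approximation of Entrywise Functions of a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $s$ servers each hold an $n\times d$ matrix, and that $A$ is obtained by applying a function $f$ to every entry of the sum of these matrices. Woodruff and Zhong proved that, if $f^2$ is comparable to a monotone function of at most quadratic growth, then $sd\cdot\mathrm{poly}(k,1/\eps,\log(nd))$ words of communication suffice to find a rank-$k$ projection $P$ with $\|A-AP\|_F^2\leq\|A-[A]_k\|_F^2+\eps\|A\|_F^2$. Most of their proof is the construction of a sampler for the entries of $A$. We give a short, self-contained proof of the sampling theorem and of the approximation theorem, both at full strength. Our sampler repeats one experiment: keep a random subset of the entries at a random rate, read off one index by comparing signed sums, and assign it a key. The smallest keys give both the samples and the normalizing constant. The analysis uses pairwise independence, Markov's inequality and a Chernoff bound. It needs no level sets, heavy hitter data structure, min-wise hashing or preliminary norm estimate.
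\end{abstract}

\section{Introduction}
When a data matrix is the sum of pieces stored on different machines, linear sketches let the machines find its principal components with little communication. Often, however, the matrix of interest is a non-linear transform of the sum. One may want to cap corrupted entries, or to pool several measurements by a soft maximum. A sketch of the transformed matrix is then no longer a sum of local sketches. Woodruff and Zhong \cite{wz16} showed that a large class of transforms can still be handled, by sampling rows of the transformed matrix without forming it. This paper gives a simpler proof of their result.

\textbf{The model.}\ \ \ We work in the generalized partition model of \cite{wz16}. For $t=1,\dots,s$, server $t$ stores $A^t\in\R^{n\times d}$, whose entries may have either sign. A publicly known function $f$ defines the matrix $A$ by $A_{i,j}=f(\sum_t A^t_{i,j})$. All messages go to or from server $1$. In one round, server $1$ sends messages and the other servers reply.

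\textbf{Low-rank approximation.}\ \ \ Given $1\leq k\leq d$ and $\eps>0$, server $1$ must find a rank-$k$ orthogonal projection $P$ with
\begin{equation}\label{goal}
\|A-AP\|_F^2\leq\|A-[A]_k\|_F^2+\eps\|A\|_F^2,
\end{equation}
where $[A]_k$ is a closest matrix to $A$ of rank at most $k$.

A function $z:\R\to[0,\infty)$ has \emph{property $\mathcal P$} if $z(0)=0$ and, whenever $|x|\geq|y|$,
$$z(x)\geq z(y)\qquad\text{and}\qquad y^2z(x)\leq x^2z(y).$$
We call $f$ \emph{admissible} if $z/c\leq f^2\leq cz$ for some such $z$ and some constant $c\geq1$. This is the class treated in \cite{wz16}, except that we do not require $z$ to be continuous.

\textbf{Our contributions.}\ \ \ The main result of \cite{wz16} combines a reduction to row sampling (their Theorem 1) with a sampler (their Theorem 2). We prove both, under the same numbers. The new argument is the one for the sampler.

\textit{Generalized sampler:} Let $a\in\R^l$ be a sum of vectors held by the servers. The task is to estimate $Z=\sum_i z(a_i)$ and to draw $i$ with probability close to $z(a_i)/Z$. The proof in \cite{wz16} builds a heavy hitter protocol for $z$ from CountSketch \cite{ccf04}. It divides the coordinates into level sets, and estimates the sizes of the significant ones by subsampling and further hashing. It then injects artificial coordinates into the light level sets, runs the estimator again, and samples within a level set by min-wise hashing. Several steps rely on lemmas from \cite{mw10}.

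We replace all of these steps by one experiment, which returns an index $I$ and a key $K$. For small $\tau$, the density of the event $\{I=i,K=\tau\}$ is almost exactly a known constant times $z(a_i)$. So indices with small keys have the desired distribution, and the frequency of small keys reveals $Z$. For accuracy $1\pm\eps$ and error probability $l^{-C}$, the cost is $O(s\eps^{-3}\log^4(l/\eps))$ words in two rounds.

\textit{Applications:} For every admissible $f$, we obtain (\ref{goal}) with probability $1-\delta$ in three rounds, using
\begin{equation}\label{cost}
O\left(\frac{s\,(k+\log(1/\delta))}{\eps^2}\Big(d+\frac{\log^3(nd/\eps)}{\eps}\Big)\right)
\end{equation}
words (Theorem \ref{main}). We also recover the three examples of \cite{wz16}. Their lower bounds for relative error are separate results, which we do not revisit.

\textbf{Related work.}\ \ \ The level set method is due to Indyk and Woodruff \cite{iw05}. It was extended to general functions in \cite{bo10} and to sampling in \cite{mw10}. Streaming algorithms for entrywise transforms appear in \cite{lswyy20,jlsww21}. The sampler in \cite{jlsww21} again uses level sets, heavy hitters and a separate estimate of the total mass.

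There are two well-known simplifications of the method. Recursive sketching \cite{bo11}, applied to general functions in \cite{bcwy16}, reduces the estimation of $Z$ to heavy hitters. Precision sampling \cite{ako11,jst11} and its exponential variants \cite{jw18,wz26} rescale the coordinates at random and then apply CountSketch. The rescaling uses the homogeneity of $|x|^p$. Some particular inhomogeneous functions are treated in \cite{wxz25}, while the general samplers of \cite{cg19,pw24} and the protocols of \cite{ekmwz24} assume non-negative inputs. The streaming samplers work in one pass, which ours does not attempt: as in \cite{wz16}, we look up the exact value of a coordinate after finding its index. We know of no earlier simplified proof of the sampling theorem for the whole class $\mathcal P$.

Our ingredients are classical. Subsampling at a random scale to isolate an element goes back to Valiant and Vazirani \cite{vv86}. Random signs are from \cite{ams99}, and recovering a dominant index one bit at a time is standard group testing \cite{cm05}. That at most quadratic growth turns heaviness for $z$ into heaviness in $\ell_2$ is used in \cite{bo10,wz16}. Our keys are modeled on priority sampling \cite{dlt07}, and the estimate from an order statistic on \cite{bjkst02}. Repeating a pairwise independent experiment that rarely succeeds, but has little bias, is the strategy of \cite{ako11}, the closest work in spirit. Harmonic weights serving many functions at once also occur in \cite{cohen15}. Our contribution is the way these are combined, in particular the exact cancellation in Lemma \ref{density}. Section \ref{rows} is the known row sampling argument of \cite{fkv04,dkm06}, with concentration handled as in \cite{swck05}, and is included for completeness.

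\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, $A_i$ for row $i$ of $A$, $|\cdot|_2$ for the Euclidean norm and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. The notation $x=(1\pm\eps)y$ means $|x-y|\leq\eps y$. Throughout, $\eps,\delta\in(0,1]$ and $l\geq 2$, with $l=nd$ when the input is a matrix.

Projections are orthogonal, so $\|A-AP\|_F^2=\|A\|_F^2-\|AP\|_F^2$. Among those of rank $k$, the projection $P^*$ onto the top $k$ right singular vectors of $A$ maximizes $\|AP\|_F$, and $AP^*=[A]_k$.

As in \cite{wz16}, local real arithmetic is exact. Our protocols transmit only integers of $O(\log(l/\eps))$ bits and signed sums of at most $l$ input entries, and each of these counts as a word. For $L$-bit fixed-point inputs a word has $O(L+\log(l/\eps))$ bits. Bounds in bits use the usual convention that $L$ is polylogarithmic in $l$.

We use two standard tail bounds.

\textit{Chernoff bound.} Let $Y$ be binomial, $q>0$ and $0<\gamma\leq1/3$. If $\E Y\leq(1-\gamma)q$, then $\Pr[Y\geq q]\leq e^{-\gamma^2q/3}$. If $\E Y\geq(1+\gamma)q$, then $\Pr[Y\leq q]\leq e^{-\gamma^2q/3}$.

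\textit{McDiarmid's inequality} \cite{mcd89}. Suppose a function $\Delta$ of $r$ independent variables changes by at most $D$ when one variable is changed. Then $\Delta\leq\E\Delta+D\sqrt{r\ln(1/\delta)/2}$ with probability at least $1-\delta$.

\section{Sampling based algorithm}\label{rows}
Let $A\neq0$ and $0<\beta\leq 1$. Draw row indices $i_1,\dots,i_r$ independently, where the distribution $Q^h$ of $i_h$ satisfies
\begin{equation}\label{rowprob}
Q^h_i\geq\beta|A_i|_2^2/\|A\|_F^2\qquad\text{for all }i\in[n].
\end{equation}
Let $\hat Q_1,\dots,\hat Q_r$ be any numbers, possibly random, with
\begin{equation}\label{rowest}
\hat Q_h=(1\pm\eps/4)Q^h_{i_h}.
\end{equation}
Let $B$ have rows $B_h=A_{i_h}/(r\hat Q_h)^{1/2}$, and let $P$ project onto the top $k$ right singular vectors of $B$.

\begin{Lemma}\label{fkv}
If $r\geq32(\beta\eps)^{-2}(k+\ln(1/\delta))$, then $P$ satisfies (\ref{goal}) with probability at least $1-\delta$.
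\end{Lemma}
\begin{proof}
Scale so that $\|A\|_F=1$. The matrices $X_h=A_{i_h}^TA_{i_h}/Q^h_{i_h}$ are independent, have mean $A^TA$, and satisfy $\|X_h\|_F=\mathrm{tr}X_h\leq1/\beta$. Hence their average $X$ has $\E\|X-A^TA\|_F^2\leq1/(r\beta^2)$. Put
$$\Delta=\max_R|\langle X-A^TA,R\rangle|,$$
where $R$ ranges over rank-$k$ projections. Since $\|R\|_F=\sqrt k$, Cauchy--Schwarz gives $\E\Delta\leq\sqrt{k/r}/\beta$. Since $0\leq\langle X_h,R\rangle\leq1/\beta$, changing one sample moves $\Delta$ by at most $1/(r\beta)$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\Delta\leq\frac{\sqrt k+\sqrt{\ln(1/\delta)}}{\beta\sqrt r}\leq\frac\eps4.$$
By (\ref{rowest}), $\langle X,R\rangle=(1\pm\eps/4)\|BR\|_F^2$ for every $R$. As $P$ maximizes $\|BR\|_F$, we get $\langle X,P\rangle\geq(1-\eps/2)\langle X,P^*\rangle$. Using $\langle A^TA,R\rangle=\|AR\|_F^2\leq1$, we conclude that
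\begin{align*}
\|AP\|_F^2&\geq(1-\eps/2)(\|AP^*\|_F^2-\Delta)-\Delta\\
&\geq\|AP^*\|_F^2-\eps.\qedhere
\end{align*}
\end{proof}

\section{Framework for distributed PCA}
Given the samples, server $1$ broadcasts $i_1,\dots,i_r$ and receives those rows of every $A^t$. It adds them, applies $f$, and computes $B$ and $P$. Lemma \ref{fkv} therefore gives the following.

\begin{Theorem}\label{framework}
Let $r\geq32(\beta\eps)^{-2}(k+\ln(1/\delta))$. Suppose that $\mathcal C$ words suffice to give server $1$ independent samples satisfying (\ref{rowprob}) and numbers satisfying (\ref{rowest}). Then, with one more round and $\mathcal C+O(srd)$ words in total, it finds a projection satisfying (\ref{goal}) with probability at least $1-\delta$.
\end{Theorem}

For constant $\beta$ and $\delta$ this contains Theorem 1 of \cite{wz16}, which takes $\Theta(k^2/\eps^2)$ samples and allows relative error $O(\eps/k)$ in the reported probabilities. Rescaling $B$ does not change $P$, so server $1$ needs the numbers $\hat Q_h$ only up to a common factor.

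\section{Generalized sampler}
Let $z$ have property $\mathcal P$, and let server $t$ hold $a^t\in\R^l$. Write $a=\sum_ta^t$, $z_i=z(a_i)$ and $Z=\sum_iz_i$.

\begin{Theorem}\label{sampler}
Let $q\geq27\eps^{-2}\ln(2/\delta)$ be an integer. There is a two-round protocol, using $O(sq\eps^{-1}\log^3(l/\eps))$ words, which gives server $1$ indices $I_1,\dots,I_q\in[l]$, a random list $\mathcal K$ of keys, and a number $\hat Z$ determined by $\mathcal K$. If $Z=0$, then $\hat Z=0$. If $Z>0$, then with probability at least $1-\delta$ the list $\mathcal K$ is such that:
\begin{enumerate}
\item $\hat Z=(1\pm\eps)Z$;
\item given $\mathcal K$, the indices are independent, and for all $h$ and $i$,
$$\Pr[I_h=i\mid\mathcal K]=(1\pm\eps)z_i/Z.$$
\end{enumerate}
\end{Theorem}

Take $\delta=l^{-C}$ for a constant $C\geq 0$, and the least permitted $q$. Averaging over $\mathcal K$ gives
$$\Pr[I_1=i]=(1\pm\eps)z_i/Z\pm l^{-C},$$
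and $\hat Z=(1\pm\eps)Z$ with probability at least $1-l^{-C}$. The cost is $s\cdot\mathrm{poly}(\log(l)/\eps)$ bits. This is Theorem 2 of \cite{wz16}.

\subsection{Overview}
Keep each coordinate with probability $p$ and try to name the largest survivor. If $p$ is well below $z_i/Z$, then coordinate $i$, when it survives, almost always dominates the other survivors. So it is named with probability almost exactly $p$.

We do not know which rate suits which coordinate, so we draw $p$ with density proportional to $1/p$. The factors $p$ and $1/p$ cancel, and naming $i$ becomes equally likely at every sufficiently small rate. The chance of naming $i$ at a rate $p\leq\tau z_i$ is thus proportional to $\tau z_i$. This suggests the key $p/z_i$. To turn this into a protocol, we round the rate so that a hash function can realize it.

We fix the parameters
$$m=\lceil\log_2(l+1)\rceil,\qquad\gamma=\eps/3,\qquad\eta=\gamma/(4m).$$
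Let $H$ be the least prime with $H\geq l/\eta$, and set
$$\Lambda=1+\tfrac12+\dots+\tfrac1H,\qquad N=\lceil2q\Lambda/\eta\rceil.$$
By Bertrand's postulate, $\log H$ and $\Lambda$ are $O(\log(l/\eps))$.

\subsection{Finding one coordinate}
For $j\in[l]$, let $j_1,\dots,j_m$ be its binary digits. Algorithm \ref{probe} guesses each digit of the dominant index by comparing two signed sums.

\begin{algorithm}
\caption{\textbf{Probe}}\label{probe}
\begin{algorithmic}[1]
\State \textbf{Input:} a rate $p\in\{1/H,2/H,\dots,1\}$.
\State Server $1$ broadcasts $pH$ and independent uniform $\alpha_0,\alpha_1\in\{0,\dots,H-1\}$ and $\rho\in\{0,1\}^m$. These define
\begin{align*}
S&=\{j\in[l]:((\alpha_0+\alpha_1j)\bmod H)<pH\},\\
\sigma_j&=(-1)^{\rho_1j_1+\dots+\rho_mj_m}.
\end{align*}
\State For all $b\in[m]$ and $v\in\{0,1\}$, each server sends its share of
$$Y_{b,v}=\sum_{j\in S,\ j_b=v}\sigma_ja_j.$$
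\State Server $1$ forms the integer $I$ whose digit $b$ is $1$ exactly when $|Y_{b,1}|>|Y_{b,0}|$.
\State Output $I$ if $I\in S$, and \textbf{FAIL} otherwise.
\end{algorithmic}
\end{algorithm}

Since $H>l$ is prime, the events $j\in S$ are pairwise independent, each of probability $p$. The signs are independent of $S$, and $\E\sigma_j\sigma_{j'}=0$ for $j\neq j'$. Let $\pi_i(p)$ be the probability that \textbf{Probe}$(p)$ outputs $i$.

\begin{Lemma}\label{isolate}
If $a_i\neq0$ and $w_i=\sum_j\min(1,a_j^2/a_i^2)$, then
$$1-2mpw_i\leq\pi_i(p)/p\leq1.$$
\end{Lemma}
\begin{proof}
Only members of $S$ are output, which gives the upper bound. For the lower bound, fix $S\ni i$ and a digit $b$. Let $E_0,E_1$ be the sums $Y_{b,0},Y_{b,1}$ with the term of coordinate $i$ removed. If $|E_0|+|E_1|<|a_i|$, then the sum containing $i$ is the larger in absolute value, so $I_b=i_b$. Thus $I_b\neq i_b$ forces $E_0^2+E_1^2\geq a_i^2/2$. Over the signs, $\E(E_0^2+E_1^2)=\sum_{j\in S\setminus\{i\}}a_j^2$. By Markov's inequality and a union bound over the digits,
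\begin{align*}
\Pr[I\neq i\mid S]&\leq\min\Big(1,\ 2m\sum_{j\in S\setminus\{i\}}a_j^2/a_i^2\Big)\\
&\leq2m\sum_{j\in S\setminus\{i\}}\min(1,a_j^2/a_i^2).
\end{align*}
Given $i\in S$, each other $j$ lies in $S$ with probability $p$. Averaging over $S$ gives $\Pr[I\neq i\mid i\in S]\leq2mpw_i$.
\end{proof}

Property $\mathcal P$ enters only through the following bound. If $z_i>0$, then $a_i\neq0$ and
\begin{equation}\label{wbound}
w_i\leq\min(l,\,Z/z_i).
\end{equation}
Indeed, term $j$ of $w_i$ is at most $1$. It is also at most $z_j/z_i$, by monotonicity when $|a_j|\geq|a_i|$ and by the growth condition otherwise.

\subsection{The sampler}
For $u\in(0,1]$, let $p(u)=\lceil uH\rceil/H$. Then $\int_0^1du/p(u)=\Lambda$, so $1/(\Lambda p(u))$ is a probability density. To draw from it, choose $j\in[H]$ with probability $1/(\Lambda j)$, and then choose $u$ uniformly in $((j-1)/H,j/H]$. The number $u$ is never transmitted.

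\begin{algorithm}
\caption{\textbf{Sample}}\label{sample}
\begin{algorithmic}[1]
\For{each of $N$ independent trials, in parallel}
\State Server $1$ draws $u\in(0,1]$ with density $1/(\Lambda p(u))$.
\State $I:=\textbf{Probe}(p(u))$. Unless this fails, server $1$ asks every server for $a^t_I$ and computes $z_I$.
\State If the probe failed or $z_I=0$, set $(I,K):=(1,\infty)$. Otherwise set $K:=u/z_I$.
\EndFor
\State Sort the pairs $(I,K)$ so that $K_1\leq\dots\leq K_N$, breaking ties by trial number.
\State Output $I_1,\dots,I_q$ and $\hat Z=q\Lambda/(NK_q)$, where $1/\infty=0$.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{density}
Suppose $Z>0$, and consider one trial of Algorithm \ref{sample}. For $0<\tau\leq\eta/Z$, the function $\Pr[I=i,K\leq\tau]$ has a density $g_i(\tau)$ satisfying
$$(1-\gamma)z_i/\Lambda\leq g_i(\tau)\leq z_i/\Lambda.$$
\end{Lemma}
\begin{proof}
If $z_i=0$, then $i$ never receives a finite key and $g_i=0$. Otherwise, since $\tau z_i\leq\eta\leq1$,
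$$\Pr[I=i,K\leq\tau]=\int_0^{\tau z_i}\frac{\pi_i(p(u))}{\Lambda p(u)}\,du.$$
So we may take $g_i(\tau)=(z_i/\Lambda)\cdot\pi_i(p)/p$, where $p=p(\tau z_i)$. By (\ref{wbound}),
$$pw_i\leq(\tau z_i+1/H)w_i\leq\tau Z+l/H\leq2\eta.$$
Lemma \ref{isolate} now places $\pi_i(p)/p$ between $1-4m\eta=1-\gamma$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sampler}]
Algorithm \ref{sample} takes two rounds. Each trial costs $O(sm)$ words, and $smN=O(sq\eps^{-1}\log^3(l/\eps))$. Let $\mathcal K$ be the list of keys in trial order. If $Z=0$, all keys are infinite and $\hat Z=0$.

Suppose $Z>0$, and put $\theta=q\Lambda/(NZ)\leq\eta/(2Z)$. Summing Lemma \ref{density} over $i$ shows that, for $0<x\leq2$, the number of keys at most $x\theta$ is binomial with mean between $(1-\gamma)xq$ and $xq$. At $x=1-\gamma$ the mean is at most $(1-\gamma)q$. At $x=1+3\gamma$ it is at least $(1+\gamma)q$, because $\gamma\leq1/3$. By the Chernoff bound, with probability at least $1-2e^{-\gamma^2q/3}\geq1-\delta$,
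$$(1-\gamma)\theta<K_q\leq(1+3\gamma)\theta\leq\eta/Z.$$
Fix a list $\mathcal K$ for which this holds. Then $\hat Z=Z\theta/K_q=(1\pm\eps)Z$, which is the first claim.

The trials are independent, so their indices remain independent when each trial is conditioned on its own key. The sorting depends only on $\mathcal K$. For $h\leq q$ we have $K_h\leq\eta/Z$, and Lemma \ref{density} gives
$$\Pr[I_h=i\mid\mathcal K]=\frac{g_i(K_h)}{\sum_jg_j(K_h)}\in\Big[\frac{(1-\gamma)z_i}{Z},\frac{z_i}{(1-\gamma)Z}\Big].$$
This proves the second claim.
\end{proof}

\section{Applications}
\subsection{Admissible functions}
\begin{Theorem}\label{main}
For every admissible $f$, there is a three-round protocol which finds a rank-$k$ projection satisfying (\ref{goal}) with probability at least $1-\delta$. Its communication in words is bounded by (\ref{cost}), with an implied constant depending only on $c$.
\end{Theorem}
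\begin{proof}
View $\sum_tA^t$ as a vector $a$ of length $l=nd$. Apply Theorem \ref{sampler} with accuracy $\eps/8$, error probability $\delta/2$ and
$$q=r=\lceil1728\,c^4\eps^{-2}(k+\ln(4/\delta))\rceil.$$
If $\hat Z=0$, output any rank-$k$ projection. This is correct when $Z=0$, since then $A=0$.

Suppose $Z>0$, and condition on a list $\mathcal K$ satisfying both claims of Theorem \ref{sampler}. Let $i_h$ be the row containing entry $I_h$, and let $Z_i=\sum_jz(a_{(i,j)})$. The rows $i_h$ are independent, and their distributions satisfy $Q^h_i=(1\pm\eps/8)Z_i/Z$. Since $Z_i\geq|A_i|_2^2/c$ and $Z\leq c\|A\|_F^2$, condition (\ref{rowprob}) holds with $\beta=1/(2c^2)$. Condition (\ref{rowest}) holds with $\hat Q_h=Z_{i_h}/Z$. Server $1$ computes $Z_{i_h}$ when it collects row $i_h$, and it does not need the common factor $1/Z$. Theorem \ref{framework}, with error probability $\delta/2$, completes the proof.
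\end{proof}

The local computation takes polynomial time. Beyond its input, each server needs space proportional to a $1/s$ fraction of (\ref{cost}), with $P$ stored as $k$ vectors. If that exceeds $nd$, it is cheaper for server $1$ to add up the whole input. So linear space suffices, as the model of \cite{wz16} requires.

\subsection{Softmax and M-estimators}
Let server $t$ hold $M^t$, and let $\lambda\geq1$. The entrywise generalized mean $(\frac1s\sum_t|M^t_{i,j}|^\lambda)^{1/\lambda}$ corresponds to $A^t_{i,j}=|M^t_{i,j}|^\lambda/s$ and $f(x)=|x|^{1/\lambda}$. The Huber, $L_1$--$L_2$ and ``fair'' $\psi$-functions, with parameter $T>0$, are
$$\mathrm{sgn}(x)\min(|x|,T),\qquad\frac{x}{\sqrt{1+x^2/2}},\qquad\frac{x}{1+|x|/T}.$$
In all four cases, $|f(x)|$ is non-decreasing in $|x|$ and $|f(x)/x|$ is non-increasing in $|x|$. Hence $z=f^2$ has property $\mathcal P$, and Theorem \ref{main} applies with $c=1$.

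\subsection{Random Fourier features}
Here $A_{i,j}=\sqrt2\cos((MW)_{i,j}+\phi_j)$, where $M=\sum_tM^t$, the matrix $W$ is Gaussian, and the phases $\phi_j$ are independent and uniform in $[0,2\pi]$. Given $W$, the $d$ averages $\frac1n\sum_iA_{i,j}^2$ are independent, lie in $[0,2]$ and have mean $1$. By McDiarmid's inequality, $\|A\|_F^2\geq nd/2$ with probability at least $1-e^{-d/8}$. Since $|A_i|_2^2\leq2d$, uniform sampling then satisfies (\ref{rowprob}) with $\beta=1/4$. Server $1$ collects $r$ uniformly random rows of $M$, generates their features, and applies Lemma \ref{fkv}.

\section{Conclusions}
The sampling theorem of \cite{wz16} follows from two facts. A sparse probe returns a coordinate with probability almost equal to its sampling rate, and a harmonic distribution on the rate cancels that probability. The samples and the normalizing constant then come from one sorted list. We have not optimized the cost. It would be interesting to reduce the factor $\eps^{-3}$ in the estimation of $Z$ to $\eps^{-2}$ with an equally short argument.

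\end{document}
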